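# Almost sure divergence of the kriging predictor for some non-Gaussian fields with known mean and covariance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian process with continuous covariance, a fixed design and a point adherent to it, the kriging predictor converges almost surely. We determine how badly this can fail without Gaussianity. Consider the Matérn field $(1-\Delta)^{s/2}\xi=L$ on $\mathbb R^d$, where $L$ is a Lévy noise of finite variance and $s>d/2$ is neither $1$ nor an even integer. Given an open set and a sequence $b_n=o(\log n)$, we construct a deterministic design, dense in this set, with the following property: almost surely, if $L$ has a jump in the set, the predictor fails to be $O(b_n)$ at almost every point. This rate is optimal. On a bounded interval, even values of $s$ give consistency along every dense design. We also obtain divergence at a given point, for a suitable moving average and design, for every covariance whose spectral density has a polynomially bounded inverse.

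## 1 Introduction

*Kriging* predicts an unknown function, such as the output of a computer code or a physical quantity over a region, from its values at a sequence of points $x_1,x_2,\dots$ of $\mathbb R^d$, called the *design*. The function is modelled as a sample path of a random field $\xi$, and one uses the best linear predictor. Only the mean and the covariance of $\xi$ are needed, so the method is routinely applied to non-Gaussian data. Mean square consistency does not depend on the distribution. A user, however, observes a single path, and would like the predictions to converge for that path.

Vazquez and Bect (2010) study this question for known mean and covariance. They point out a gap in the claim of Yakowitz and Szidarovszky (1985) that, under a spectral condition, kriging is consistent for all continuous paths. Their guarantee for typical paths is their Theorem 1, whose martingale proof gives almost sure convergence for each fixed design and each adherent point, provided that $\xi$ is Gaussian. We ask whether this proviso can be removed.

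The later pathwise results that we know of assume Gaussianity (Wang, Tuo and Wu, 2020) or quasi-uniform designs (Hangelbroek, Narcowich and Ward, 2010; Ehring, Vogel and Haasdonk, 2025). Bevilacqua and Araya (2026) treat non-Gaussian fields and give a counterexample with Matérn covariance, but their subject is mean square efficiency. On the negative side, spline interpolants of a specially constructed continuous function can diverge on irregular meshes (Nord, 1967), and so can specially constructed orthogonal series (Menshov, 1923; Tandori, 1957). Neither fact says what happens to typical paths of a standard stationary model predicted with its true covariance.

We show that the Lévy-driven Matérn fields of spatial statistics (Bolin, 2014; Wallin and Bolin, 2015) can, outside a discrete set of smoothness parameters, diverge as fast as second-order theory allows. This happens along a deterministic design, even when the paths are many times differentiable and the noise is Gaussian up to an arbitrarily small jump component.

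Section 2 sets up the problem and recalls the upper bound given by the theory of orthogonal series. Section 3 gives a counterexample for every covariance satisfying the spectral condition. Section 4 states the main result, on Matérn fields, and a converse on the line. These are proved in Sections 5 and 6.

## 2 Almost sure consistency and orthogonal series

Let $\xi$ be a centered, second-order stationary field with continuous covariance $k$ and reproducing kernel Hilbert space $\mathcal H$. Put $k_x=k(\cdot-x)$. For a closed set $F$, let $\hat\xi(x;F)$ be the orthogonal projection of $\xi(x)$ onto the closed span of $\{\xi(y),\,y\in F\}$, and let $\sigma^2(x;F)$ be the variance of the error. We write $\hat\xi_n(x)$ and $\sigma_n^2(x)$ when $F=\{x_1,\dots,x_n\}$. All designs are deterministic.

Let $P_F$ be the orthogonal projection in $\mathcal H$ onto the closed span of $\{k_y,\,y\in F\}$, so that $\sigma(x;F)=\|k_x-P_Fk_x\|_{\mathcal H}$. The kernel of $P_F$ consists of the functions that vanish on $F$. Thus $P_Ff$ makes sense for any $f$ that agrees on $F$ with an element of $\mathcal H$. For finite $F$, it is the kriging interpolant of $f$.

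The increments of $\hat\xi_n(x)$ are orthogonal, with variances $\sigma^2_{n-1}(x)-\sigma^2_n(x)$. The Rademacher–Menshov theorem states that an orthogonal series $\sum Z_n$ converges almost surely if $\sum \mathsf E[Z_n^2]\log^2n<\infty$ (see, e.g., Kashin and Saakyan, 1989). It has the following classical consequences.

**Proposition 1.** *For every design and every $x$, $\hat\xi_n(x)=o(\log n)$ almost surely. If $\sigma_n(x)=O((\log n)^{-1-\eta})$ for some $\eta>0$, then $\hat\xi_n(x)\to\xi(x)$ almost surely.*

*Proof.* For the first assertion, apply the theorem to the increments divided by $\log n$, and use Kronecker's lemma. For the second, apply it to the increments themselves, after a summation by parts. ∎

This leads to the following problem.

**Problem 1.** *Can Proposition 1 be improved, possibly up to consistency along all dense designs, for the usual stationary non-Gaussian models?*

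The models that we consider are moving averages. A *Lévy noise* is a map
$$
L(f)=\beta\,W(f)+\iint v\,f(z)\,\big(N(dz,dv)-dz\,\Pi(dv)\big),\qquad f\in L^2(\mathbb R^d).
$$
Here $W$ is a Gaussian white noise, $N$ is an independent Poisson process on $\mathbb R^d\times(\mathbb R\setminus\{0\})$ with intensity $dz\,\Pi(dv)$, and $\beta^2+\int v^2\,\Pi(dv)=1$. The noise is Gaussian if and only if $\Pi=0$. We say that $L$ *has a jump in* $Z$ if $N$ has a point $(z,v)$ with $z\in Z$. This event has probability $1-\exp(-|Z|\,\Pi(\mathbb R))$.

Write $\tilde f(u)=\int f(y)e^{-iu\cdot y}dy$. For a real function $G\in L^2(\mathbb R^d)$, the field
$$
\xi(x)=L\big(G(x-\cdot)\big) \tag{1}
$$
is strictly stationary, with spectral density $S=\tilde k=|\tilde G|^2$. Let $r_F^x$ be the projection of $G(x-\cdot)$ onto the closed span of $\{G(y-\cdot),\,y\in F\}$ in $L^2(\mathbb R^d)$. Since $L$ is an isometry,
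$$
\hat\xi(x;F)=L(r^x_F),\qquad \|r^x_{F'}-r^x_F\|_2^2=\sigma^2(x;F)-\sigma^2(x;F')\quad\text{for }F\subset F'. \tag{2}
$$

The next lemma turns Problem 1 into a deterministic question. It is an instance of the principle that Poisson integrals inherit the irregularities of their kernels (Rosiński, 1989).

**Lemma 1.** *Let $(r_n)$ be bounded in $L^2(\mathbb R^d)$ and let $b_n\ge1$. Assume that $\sup_n|r_n(z)|/b_n=\infty$ for almost every $z$ in a measurable set $Z$. Then $\sup_n|L(r_n)|/b_n=\infty$ almost surely on the event that $L$ has a jump in $Z$.*

*Proof.* For such a $z$, choose indices $n_j$ with $|r_{n_j}(z)|/b_{n_j}\to\infty$. By Fatou's lemma, $\liminf_j|L(r_{n_j})|<\infty$ almost surely. Hence, for $v\neq0$,
$$
p(z,v):=\mathsf P\Big\{\sup_n|L(r_n)+v\,r_n(z)|/b_n<\infty\Big\}=0 .
$$
Adding the point $(z,v)$ to $N$ adds $v\,r_n(z)$ to $L(r_n)$. The Mecke equation (Last and Penrose, 2017, Theorem 4.1) therefore gives
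$$
\mathsf E\big[N(Z\times\mathbb R)\,\mathbf 1\{\sup_n|L(r_n)|/b_n<\infty\}\big]=\int_Z\int p(z,v)\,\Pi(dv)\,dz=0.\qquad ∎
$$

## 3 Divergence under the spectral condition

The following condition is due to Yakowitz and Szidarovszky. It is Assumption 2 of Vazquez and Bect.

**Assumption 1.** The covariance $k$ has a spectral density $S$, and $1/S$ grows at most polynomially.

It implies that $C_c^\infty(\mathbb R^d)\subset\mathcal H$. No covariance of this class guarantees almost sure consistency, even among moving averages.

**Theorem 1.** *Under Assumption 1, there is a real $G\in L^2(\mathbb R^d)$ with $|\tilde G|^2=S$ that has the following property. For every $x$ and every Lévy noise with $\Pi(\mathbb R)=\infty$, there is a design, dense in $\mathbb R^d$, along which the field (1) satisfies $\sup_n|\hat\xi_n(x)|=\infty$ almost surely.*

The proof combines the Wiener–Hopf solution of the half-space prediction problem with the logarithmic singularity of a truncated Hilbert transform. In discrete form, the same singularity underlies the classical examples of divergent orthogonal series.

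*Proof.* We may take $x=0$. Write $u=(u_1,u')$. For almost every $u'$, the function $S(\cdot,u')$ is integrable, and its logarithm is integrable against $du_1/(1+u_1^2)$. Let $\tilde G_+(\cdot,u')$ be the outer function of the lower half-plane that has modulus $S(\cdot,u')^{1/2}$ and is positive at $-i$. Then $G_+$ is real, square-integrable and supported in $\{y_1\geq0\}$.

By the Beurling–Lax theorem, the one-sided translates of a function with outer transform span $L^2$ of a half-line. Applying this for each $u'$, we see that the functions $G_+(y-\cdot)$, $y_1\le t$, have closed span $L^2(\{z_1\le t\})$. Let $\mathsf H$ be the Hilbert transform in the first variable, and set $G=\mathsf HG_+$. Then $|\tilde G|^2=S$, and the unitary operator $-\mathsf H$ maps $G_+(y-\cdot)$ to $G(y-\cdot)$.

Fix a finite set $X\not\ni0$ and put $F_t=X\cup\{y_1\le t\}$. Choose $\eta>0$ so that no point of $X$ has its first coordinate in $(-\eta,0)$. Let $y^0=0$, let $y^1,\dots,y^q$ be the points of $X$ with non-negative first coordinate, and put $g_i=G_+(y^i-\cdot)$. For $-\eta<t<0$,
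$$
G(-\,\cdot)-r^0_{F_t}=-\sum_{i=0}^q\mu_i(t)\,\mathsf H\big(\mathbf 1_{\{z_1>t\}}g_i\big), \tag{3}
$$
where $\mu(t)$ minimizes $\mu^{\mathsf T}\Gamma(t)\mu$ subject to $\mu_0=1$, and $\Gamma_{ij}(t)=\int_{z_1>t}g_ig_j$.

Since $\mathcal H$ contains bump functions, no non-trivial combination of the $k_{y^i}$ lies in the closed span of $\{k_y,\,y_1\le t\}$. Thus $\Gamma(t)$ is non-singular. It is also absolutely continuous in $t$. Hence $\mu(t)$ and $\sigma^2(0;F_t)$ are locally absolutely continuous, and almost everywhere
$$
\frac{d}{dt}\sigma^2(0;F_t)=\mu(t)^{\mathsf T}\Gamma'(t)\mu(t)=-\int\Big(\sum_i\mu_i(t)g_i(t,z')\Big)^2dz' .
$$
Now $\sigma^2(0;F_t)$ is positive and tends to $0$ as $t\uparrow0$. Therefore the set
$$
Z=\Big\{z:\ -\eta<z_1<0,\ \sum_i\mu_i(z_1)g_i(z)\ne0\Big\}
$$
has positive measure.

If $z_1$ is a Lebesgue point of $g_i(\cdot,z')\in L^2(\mathbb R)$, an integration by parts gives
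$$
\int_t^\infty\frac{g_i(y,z')}{y-z_1}\,dy=\big(g_i(z)+o(1)\big)\log\frac1{t-z_1}\qquad\text{as } t\downarrow z_1 .
$$
By (3), $r^0_{F_t}(z)$ is thus unbounded over rational $t\in(-\eta,0)$, for almost every $z\in Z$. Since $\Pi(\mathbb R)=\infty$, Lemma 1 shows that $\hat\xi(0;F_t)$ is almost surely unbounded over these $t$.

Given $j\ge1$, we can then choose $t_1<\dots<t_m$ such that $\max_i|\hat\xi(0;F_{t_i})|>j+1$ with probability greater than $1-2^{-j}$. By mean square approximation, there are finite sets $X\subset Y_1\subset\dots\subset Y_m$, with $Y_i\subset F_{t_i}$, such that $\max_i|\hat\xi(0;Y_i)|>j$ with probability at least $1-2^{-j}$.

At stage $j$ of the construction, take for $X$ the points chosen so far. Append the new points of $Y_1,\dots,Y_m$ in this order, and then the $j$th term of a dense sequence of $\mathbb R^d\setminus\{0\}$. The Borel–Cantelli lemma concludes the proof. ∎

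## 4 The rate of divergence for Matérn fields

In Theorem 1, the kernel $G$ is chosen for the purpose, the design is unbounded and depends on the noise, and there is no rate. For Matérn covariances we can do much better. Let $s>d/2$, $\vartheta\in\mathbb R$, $\langle u\rangle=(1+|u|^2)^{1/2}$, and
$$
\tilde G(u)=\langle u\rangle^{-s}\exp\big(i\vartheta u_1/\langle u\rangle\big). \tag{4}
$$
For every $\vartheta$ and $L$, the field (1) has the Matérn covariance with smoothness $\nu=s-d/2$. Its paths are locally in the Sobolev space $H^r$ for all $r<\nu$, and hence are of class $C^j$ when $s>d+j$. The main case is $\vartheta=0$, where $\xi$ is the isotropic solution of $(1-\Delta)^{s/2}\xi=L$.

**Theorem 2.** *Let $G$ be given by (4), with $s>d/2$, $s\ne1$ and*
$$
\sin(\pi s/2+\vartheta)\,\sin(\pi s/2-\vartheta)\neq0. \tag{5}
$$
*Let $U\subset\mathbb R^d$ be open and non-empty, and let $0<b_n=o(\log n)$. There is a design, contained and dense in $U$, with the following property. For every Lévy noise $L$, almost surely on the event that $L$ has a jump in $U$,*
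$$
\limsup_{n\to\infty}\frac{|\hat\xi_n(x)|}{b_n}=\infty\qquad\text{for almost every }x\in\mathbb R^d .
$$

By Proposition 1, the conclusion is false for $b_n=\log n$. The rate is therefore optimal.

For $\vartheta=0$, condition (5) says that $s$ is not an even integer. For even $s$, it holds with $\vartheta=\pi/2$. So every Matérn covariance is covered, except the exponential covariance on the line.

A jump occurs in $U$ with probability one when $\Pi(\mathbb R)=\infty$, as for normal inverse Gaussian and Laplace noises. It also occurs with probability one for every non-Gaussian noise when $U=\mathbb R^d$. Along the design obtained for $U=\mathbb R^d$, kriging is thus almost surely consistent at almost every point *if and only if $L$ is Gaussian*. Within these models, this is a converse to Theorem 1 of Vazquez and Bect.

The case $d=1$, $s=3$, $\vartheta=0$ illustrates the mechanism. A jump at $z$ contributes a multiple of $(y-z)^2\log|y-z|$ to the path. Prediction from an interval uses the second derivative at its endpoint, which is of order $\log(1/\varepsilon)$ when the endpoint is at distance $\varepsilon$ from $z$. A fine grid that is filled in order brings the endpoint close to every $z$, so the design need not know where the jumps are.

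Condition (5) cannot simply be dropped.

**Proposition 2.** *Let $d=1$, $\vartheta=0$, and let $s$ be an even integer. For every Lévy noise, almost surely, $\hat\xi_n\to\xi$ uniformly on $I$, for every bounded interval $I$ and every design contained and dense in $I$.*

For non-Gaussian isotropic fields on an interval, with $s\ne1$, almost sure consistency along all dense designs therefore holds exactly when $s$ is even. It holds for $\nu=3/2$ and $\nu=7/2$, and fails for $\nu=5/2$. We have not settled the isotropic case with $s$ even and $d\ge2$.

## 5 Proof of Theorem 2

Here $\mathcal H=H^s(\mathbb R^d)$ and $(f,v)_{\mathcal H}=\int v\,Af$, where $A=(1-\Delta)^s$. We use the following standard facts.

- The covariance $k$ is analytic away from $0$.
- The function $G$ and the convolution kernel of $A$ are smooth away from $0$, and decrease rapidly with all their derivatives.
- Smooth functions whose derivatives of all orders are bounded are multipliers of $\mathcal H$.

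A *cutoff* is a function of $C_c^\infty(\mathbb R^d)$ equal to $1$ near $0$. For $0<\varepsilon\le1/2$, put $\ell_\varepsilon=\log(1/\varepsilon)$. Constants implied by $\lesssim$ never depend on $\varepsilon$.

Put $G_z=G(\cdot-z)$. The map $\phi\mapsto G*\phi$ is unitary from $L^2$ onto $\mathcal H$, and sends $G(y-\cdot)$ to $k_y$. So $\int r_F^x\,\phi=P_F(G*\phi)(x)$. Taking $\phi\in C_c^\infty(\mathbb R^d\setminus F)$, we get
$$
r^x_F(z)=P_FG_z(x)\qquad\text{for almost every }z\notin F. \tag{6}
$$
We study this quantity for a half-space, then for a cube together with a finite set, and finally for a grid.

### 5.1 A half-space

Let $a=\langle u'\rangle$, with $a=1$ if $d=1$, and define $G_+$ by $\tilde G_+=(a+iu_1)^{-s}$. Since $|\tilde G_+|=\langle u\rangle^{-s}$, this function belongs to $L^2$ but not to $\mathcal H$. Put $\gamma=\pi s/2+\vartheta$ and $c_0=\pi^{-1}\sin\gamma$. By (5), $c_0\neq0$.

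**Lemma 2.** *There are functions $g_\varepsilon\in\mathcal H$ such that:*

i) *$g_\varepsilon=G$ on $\{y_1\le-\varepsilon\}$, and $g_\varepsilon$ is orthogonal to every $v\in\mathcal H$ that vanishes there;*

ii) *$g_\varepsilon/\ell_\varepsilon$ is bounded in $L^2$ and converges to $c_0G_+$ in $L^2$ as $\varepsilon\to0$;*

iii) *$\|(1-\chi)g_\varepsilon\|_{\mathcal H}\lesssim\ell_\varepsilon$ for every cutoff $\chi$.*

*Proof.* The Fourier multiplier $B$ with symbol $(a+iu_1)^s$ is unitary from $\mathcal H$ onto $L^2$. For fixed $u'$, the operators $B^{\pm1}$ are convolutions in $y_1$ with distributions supported in $[0,\infty)$. They therefore preserve the property of being supported in $\{y_1\geq t\}$.

The distribution $w=BG$ has Fourier transform $\Phi(u_1/a)$, where
$$
\Phi(\tau)=\exp\big(is\arctan\tau+i\vartheta\tau/\langle\tau\rangle\big).
$$
Let $\varphi$ be the inverse transform of $\Phi$ on the line. Since $\Phi$ is a symbol of order $0$, we have, for all $l$ and $M$,
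$$
|y^l\varphi^{(l)}(y)|\lesssim|y|^{-1}(1+|y|)^{-M},\qquad y\ne0. \tag{7}
$$
Moreover, $\Phi(\tau)-\cos\gamma-i\sin\gamma\operatorname{sgn}\tau$ is square-integrable. Hence
$$
\varphi(y)-c_0/|y|\in L^2(-\infty,0). \tag{8}
$$
For $l\ge1$ and $1\le j\le d$, the chain rule gives
$$
|\partial_j^l\tilde w|+\langle u\rangle^s|\partial_j^l\tilde G_+|\lesssim\langle u\rangle^{-1}a^{1-l}. \tag{9}
$$
The right-hand side is bounded, and it is square-integrable when $l\ge d$. In particular, $y_j^lw\in L^2$ for $l\ge d$.

We can thus define $w_\varepsilon=\mathbf 1_{\{y_1<-\varepsilon\}}w\in L^2$ and $g_\varepsilon=B^{-1}w_\varepsilon$. Assertion i) follows from the support property of $B^{\pm1}$. Next,
$$
\tilde w_\varepsilon(u)=\int_{-\infty}^{-\varepsilon}a\,\varphi(ay)\,e^{-iu_1y}\,dy .
$$
By (7) and (8), $\tilde w_\varepsilon(u)/\ell_\varepsilon\to c_0$ for each $u$. Differentiating under the integral sign, and using (7) and $a\ge1$, we also get
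$$
\|\partial_j^l\tilde w_\varepsilon\|_\infty\lesssim\ell_\varepsilon,\qquad l\ge0. \tag{10}
$$
Since $\tilde g_\varepsilon=\tilde G_+\tilde w_\varepsilon$, assertion ii) follows by dominated convergence.

For iii), Leibniz's rule yields
$$
\|y_j^{2d}g_\varepsilon\|_{\mathcal H}\lesssim\sum_{l=0}^{2d}\big\|\langle u\rangle^s\,\partial_j^l\tilde G_+\;\partial_j^{2d-l}\tilde w_\varepsilon\big\|_2 .
$$
The terms with $l\ge d$ are $O(\ell_\varepsilon)$ by (9) and (10). Those with $l<d$ are $O(\|y_j^{2d-l}w\|_2)=O(1)$. It remains to note that $(1-\chi)/\sum_jy_j^{2d}$ is a multiplier of $\mathcal H$. ∎

### 5.2 A cube and a finite set

Fix a finite set $X$ and a point $p$. Put
$$
K_t=p+[-t,t]^d,\qquad F_t=X\cup K_t,\qquad \tau(z)=z_1-p_1 .
$$
Let $C$ be the open cone $\{z:\ \tau(z)>|z'-p'|_\infty\}$, which is $(p,\infty)$ if $d=1$. A point $z\in C$ lies in the relative interior of a face of $K_{\tau(z)}$. The next lemma says that the observations in $X$ cannot screen off the logarithm of Lemma 2.

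**Lemma 3.** *For every $z\in C\setminus X$ and every $R>0$,*
$$
\lim_{c\to0}\ \limsup_{\varepsilon\to0}\ \Big|\big\{x:\ |x|\le R,\ x_1>z_1,\ |P_{F_{\tau(z)-\varepsilon}}G_z(x)|<c\,\ell_\varepsilon\big\}\Big|=0 .
$$

*Proof.* Translate so that $z=0$. Write $\tau=\tau(z)$, $F=F_{\tau-\varepsilon}$ and $M_\varepsilon=P_FG/\ell_\varepsilon$. It suffices to show that every sequence $\varepsilon\to0$ has a subsequence along which $M_\varepsilon$ converges, almost everywhere on $\{x_1>0\}$, to a non-zero limit.

Choose a cutoff $\chi$ whose support avoids $X$ and is so small that, on this support, $F$ coincides with $\{y_1\le-\varepsilon\}$ for all small $\varepsilon$. Choose a second cutoff $\chi_0$ such that $\chi=1$ near the support of $\chi_0$. The function
$$
f_\varepsilon=g_\varepsilon+(1-\chi)(G-g_\varepsilon)
$$
belongs to $\mathcal H$ and equals $G$ on $F$. By Lemma 2.iii, $\|f_\varepsilon-g_\varepsilon\|_{\mathcal H}\lesssim\ell_\varepsilon$.

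If $v\in\mathcal H$ vanishes on $F$, then $\chi v$ vanishes on $\{y_1\le-\varepsilon\}$. So Lemma 2.i gives
$$
(g_\varepsilon,v)_{\mathcal H}=\big(\chi_0g_\varepsilon,(1-\chi)v\big)_{\mathcal H}+\big((1-\chi_0)g_\varepsilon,(1-\chi)v\big)_{\mathcal H}.
$$
In the first term, the two supports are a fixed distance apart, so this term is $O(\|g_\varepsilon\|_2\|v\|_2)$. By Lemma 2, both terms are thus $O(\ell_\varepsilon\|v\|_{\mathcal H})$. It follows that $\|f_\varepsilon-P_Ff_\varepsilon\|_{\mathcal H}\lesssim\ell_\varepsilon$, and therefore
$$
\|M_\varepsilon-g_\varepsilon/\ell_\varepsilon\|_{\mathcal H}\lesssim1 .
$$

Along a subsequence, $M_\varepsilon$ thus converges weakly in $L^2$ to a function $M\in c_0G_++\mathcal H$. For every cutoff $\chi_1$, the functions $(1-\chi_1)M_\varepsilon$ are bounded in $\mathcal H$. Hence the convergence is pointwise away from $0$, and $(1-\chi_1)M\in\mathcal H$. The limit has three properties.

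(a) It does not vanish almost everywhere on any neighbourhood of $0$, because $M\notin\mathcal H$.

(b) It vanishes on $X$ and in the interior of $K_\tau$, because $M_\varepsilon=G/\ell_\varepsilon$ on $F$.

(c) The distribution $AM$ is supported in $F_\tau$, as is each $AM_\varepsilon$. So $M=k*(AM)$ is analytic outside $F_\tau$.

If $d\ge2$, the complement of $F_\tau$ is connected. By (a), (b) and (c), $M\neq0$ almost everywhere on it.

If $d=1$, we must show that $M$ does not vanish identically on any component of $(0,\infty)\setminus X$. For non-integer $s$, this follows from (a), (c) and the anti-locality of $A$: if $f\in L^2(\mathbb R)$ and $Af$ both vanish on an open interval, then $f=0$ (Segal and Goodman, 1965; one may mollify $f$ first).

Finally, let $d=1$ and let $s\ge2$ be an integer. Then $G_+(y)=y_+^{s-1}e^{-y}/(s-1)!$ is continuous, so $M$ is continuous and $M(0)=0$. On $(0,\infty)$, the distribution $AM$ is a combination of Dirac masses at points of $X$, so $M$ is of class $C^{2s-2}$ there.

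Suppose that $M$ vanishes on a component with left endpoint $x^*\in X$. On the preceding component, $M(y)$ is then a multiple of $Q(x^*-y)$, where $Q$ is the $s$-fold convolution of $\sinh$ on $[0,\infty)$. Since $Q>0$ on $(0,\infty)$ and $M$ vanishes at the left endpoint of that component, the multiple is zero. By induction, $M$ vanishes on the component adjacent to $0$. This contradicts (a) and (b). ∎

### 5.3 A grid

We now replace the cubes by finite sets whose size is polynomial in $1/\varepsilon$. Fix $t_0,R>0$, and put
$$
D=\{(x,z):\ z\in C,\ \tau(z)<t_0,\ |x|\le R,\ x_1>z_1\}.
$$
Fix $0<\kappa<\min(\nu,1)$, so that $\|k_y-k_{y'}\|_{\mathcal H}\lesssim|y-y'|^\kappa$. Set
$$
\delta=\varepsilon^{2/\kappa},\qquad h=\delta^{1+s/\kappa},\qquad Y_t=X\cup\big(K_t\cap(p+h\mathbb Z^d)\big).
$$
From now on, $\varepsilon$ runs through the reciprocals of the integers.

**Lemma 4.** *For every $\eta>0$ there is $c>0$ such that, for all small $\varepsilon$,*
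$$
\max_{0<t\le t_0}|r^x_{Y_t}(z)|\ge c\,\ell_\varepsilon
$$
*for all $(x,z)\in D$ outside a set of measure at most $\eta$.*

*Proof.* For $\rho>0$, let $T$ be the set of $t\in[\rho,t_0]$ at distance at least $\rho$ from all the numbers $|y-p|_\infty$, $y\in X$. We first show that, for small $\varepsilon$, uniformly in $x$ and $t\in T$,
$$
\sigma(x;Y_t)\le\sigma(x;F_{t-\delta})+O(\delta^\kappa). \tag{11}
$$
Write
$$
P_{F_{t-\delta}}k_x=\sum_{y\in X\setminus K_t}\lambda_yk_y+\zeta,
$$
where $\zeta$ belongs to the closed span of $\{k_y,\,y\in K_{t-\delta}\}$. Taking inner products with bump functions of fixed width, centered at the points of $X\setminus K_t$, shows that the $\lambda_y$ are bounded. Hence so is $\|\zeta\|_{\mathcal H}$.

Let $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$, where $\phi$ is a smooth probability density supported in $[-1,1]^d$. Convolution with $\phi_\delta$ is a contraction of $\mathcal H$, and it moves each $k_y$ by $O(\delta^\kappa)$. Therefore
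$$
\Big\|k_x-\sum_y\lambda_yk_y-\zeta*\phi_\delta\Big\|_{\mathcal H}\le\sigma(x;F_{t-\delta})+O(\delta^\kappa).
$$
Now $\zeta*\phi_\delta=\int k_y\,\psi(y)\,dy$, where $\psi=(A\zeta)*\phi_\delta$ is supported in $K_t$ and $\|\psi\|_1\lesssim\|\psi\|_2\lesssim\delta^{-s}$. Replacing each $y$ by a nearest grid point in $K_t$ changes this integral by $O(\delta^{-s}h^\kappa)=O(\delta^\kappa)$ in $\mathcal H$. This proves (11).

The function $t\mapsto\sigma^2(x;F_t)$ is monotone and bounded by $k(0)$. So (11) gives
$$
\int_T\big(\sigma^2(x;Y_t)-\sigma^2(x;F_t)\big)\,dt\le\delta\,k(0)+O(\delta^\kappa)\lesssim\varepsilon^2. \tag{12}
$$

To each $(x,z,\theta)\in D\times[1,2]$, associate the time $t=\tau(z)-\theta\varepsilon$. Choose $\rho$ so that, for small $\varepsilon$, the triples with $t\notin T$ have measure at most $\eta/3$. By Lemma 3, (6), Fatou's lemma and dominated convergence, there is $c>0$ such that, for small $\varepsilon$, the triples with $t\in T$ and $|r^x_{F_t}(z)|<2c\,\ell_\varepsilon$ have measure at most $\eta/3$.

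Finally, by (2), (12) and the change of variable from $\theta$ to $t$,
$$
\int_{D\times[1,2]}\mathbf 1_{\{t\in T\}}\,\big|r^x_{Y_t}(z)-r^x_{F_t}(z)\big|^2\,dx\,dz\,d\theta\lesssim\varepsilon^{-1}\varepsilon^2=\varepsilon .
$$
Thus, for small $\varepsilon$, we have $t\in T$ and $|r^x_{Y_t}(z)|\ge c\,\ell_\varepsilon$ outside a set of triples of measure at most $\eta$. The pairs $(x,z)$ for which no $\theta$ works then have measure at most $\eta$. ∎

### 5.4 Construction of the design

Replacing $b_n$ by $\max(1,b_1,\dots,b_n)$, we may assume that $(b_n)$ is non-decreasing and at least $1$. The reflection $y_1\mapsto-y_1$ changes $\vartheta$ into $-\vartheta$. By (5), Lemma 4 therefore also holds in the opposite orientation, with the reflected cone and the condition $x_1<z_1$.

Call *type* a choice of an orientation and of rational $p$ and $t_0$ such that $K_{t_0}\subset U$. Take a sequence of types in which each type occurs infinitely often.

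At stage $j$, let $X$ be the set of points already chosen, and apply Lemma 4 to the $j$th type with $R=j$ and $\eta=2^{-j}$. The cardinality $n_j$ of $Y_{t_0}$ satisfies $\log n_j\lesssim\ell_\varepsilon$. Since $b_n=o(\log n)$, we can choose $\varepsilon$ so small that $c\,\ell_\varepsilon\ge j\,b_{n_j}$. Append the points of $Y_{t_0}\setminus X$ in order of increasing sup-norm distance from $p$. Each $Y_t$ is then an initial segment of the design.

The design contains every rational point of $U$, so it is dense in $U$. Every pair $(x,z)\in\mathbb R^d\times U$ with $x_1\ne z_1$ belongs to the set $D$ of infinitely many stages. By the Borel–Cantelli lemma, almost every pair is exceptional at only finitely many stages. Hence, for almost every $x$,
$$
\sup_n\big|r^x_{\{x_1,\dots,x_n\}}(z)\big|/b_n=\infty\qquad\text{for almost every }z\in U .
$$
The design has been constructed without reference to $L$. Lemma 1, (2) and Fubini's theorem complete the proof. ∎

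## 6 Proof of Proposition 2

Write $m=s$. The paths of $\xi$ are locally in $H^{m-1}$ and satisfy the ordinary differential equation $(1-d^2/dy^2)^{m/2}\xi=L$. Its right-hand side is the derivative of a Lévy process. Integrating once shows that $\xi^{(m-1)}$ is almost surely locally bounded.

Take a bounded open interval $J\supset\bar I$. It is now enough to prove that $P_nf\to f$ uniformly on $I$, where $P_n=P_{\{x_1,\dots,x_n\}}$, for every $f$ with compact support in $J$ and $f^{(m-1)}\in L^\infty$. Constants below do not depend on $n\geq m$.

We first bound a polynomial spline interpolant of $f$, as in Volkov (2005). Let $(N_i)$ be the B-splines of order $m$ on $\bar J$, normalized to sum to one, with simple knots at $x_1,\dots,x_n$ and knots of multiplicity $m$ at the endpoints. Passenbrunner and Shadrin (2014), building on Shadrin (2001), proved that the inverse $(a_{ij})$ of their Gram matrix satisfies
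$$
|a_{ij}|\le C_m\,q^{|i-j|}/|\operatorname{supp}N_i| ,
$$
where $C_m$ and $q<1$ depend only on $m$. Define $f_n$, with zero initial data at the left endpoint of $J$, by
$$
f_n^{(m)}=-\sum_{i,j}a_{ij}\Big(\int f^{(m-1)}N_j'\Big)N_i .
$$
Then $f_n^{(m)}-f^{(m)}$ annihilates all the $N_j$. By Taylor's formula, $f_n$ interpolates $f$ at the $x_i$, and its extension by zero outside $J$ belongs to $\mathcal H$.

Since $\int|N_j'|\le2$, the integral of $|f_n^{(m)}|$ over each knot interval is bounded. The functions $f_n$ and $f$ have the same divided difference on any $m$ consecutive design points, so $|f_n^{(m-1)}|\le\|f^{(m-1)}\|_\infty$ somewhere between these points. Therefore $f_n$ is bounded in $W^{m-1}_\infty$.

Let $v\in\mathcal H$ vanish at $x_1,\dots,x_n$, and let $\chi\in C_c^\infty(J)$ equal $1$ near $\bar I$. We have $\int f_n^{(m)}(\chi v)^{(m)}=0$, because on $J$ the distribution $f_n^{(2m)}$ is a combination of Dirac masses at the $x_i$. In $J$, the function $(1-\chi)v$ is supported in the two extreme knot intervals. Their lengths are bounded below, so the polynomial pieces of $f_n$ there have bounded derivatives of all orders. Consequently,
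$$
|(f_n,v)_{\mathcal H}|=\Big|\sum_{j=0}^m\binom mj\int f_n^{(j)}v^{(j)}\Big|\lesssim\|v\|_{\mathcal H}.
$$
This means that $f_n-P_nf_n=f_n-P_nf$ is bounded in $\mathcal H$. Since $m\ge2$, the functions $f-P_nf$ are uniformly Lipschitz. They vanish at $x_1,\dots,x_n$, so they tend to zero uniformly on $I$. ∎
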